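# TiltLoRA: Optimal Random-Order Allocation of Orthogonal Adapter Bases for Seminorm Gains in Wide Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual low-rank adaptation methods such as SeqLoRA give each arriving concept a basis orthogonal to all earlier ones and never revise it. We determine the worst-case cost of this commitment, relative to choosing all bases jointly, for wide layers and $T$ concepts arriving in uniformly random order. The gain of a rank-$r$ basis may be any squared seminorm. This class includes captured activation energy and the decrease of standard loss surrogates, and no incoherence or conditioning is assumed.

In layers of width at least $m\ge Tr$, a rule that remembers past gain functions obtains, in expectation, at least a fraction $(1-Tr/m)^2\rho_\star$ of the joint optimum, where
$$\rho_\star=e^{-2\pi/(3\sqrt3)}=0.2984\ldots$$
On this class no rule guarantees $\rho_\star+2/T$, however wide the layers are. Both statements follow from an exact description of what can be promised to each position in the stream. For unsquared seminorms, the corresponding constant is $1/2$. For captured energy, a polynomial-time variant obtains $\rho_\star/2$ at every width, whereas greedy covariance-optimal bases can obtain only $O(1/T)$.

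The impossibility result uses many layers, a spectral-norm surrogate of large rank, or concepts arriving in large groups. For captured energy with one concept per step, we only place the optimal wide-layer constant between $\rho_\star$ and $1/e$.

## 1 Introduction

Low-rank adaptation (LoRA; Hu et al., 2022) represents a new concept by a weight update $AB^\top$. To limit interference when several updates are summed, one can require their input bases $B$ to be mutually orthogonal. The input directions of each layer then become a resource that the concepts must share.

In continual learning, this resource is handed out before the demand for it is known. A direction given to an early concept is lost to later concepts that may need it much more. Two questions follow. How much of the quality of a joint allocation survives sequential learning? How does the answer depend on a concept's position in the stream?

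Existing analyses of adapters treat one concept at a time. Orthogonal Adaptation (Po et al., 2024) freezes random bases, and InfLoRA (Liang and Li, 2024) designs each basis before training. SeqLoRA (Parsa et al., 2026) learns each basis in the complement of its predecessors. Its authors bound forgetting in terms of the activation energy that the basis misses. They show that, given the earlier bases, a top eigenspace minimizes this energy, and they examine concept order experimentally. COLORS (Mandal et al., 2026) gives per-task guarantees for a related scheme under an incoherence assumption.

The closest whole-stream results come from secretary problems. Kesselheim et al. (2013) obtained the optimal ratio $1/e$ for weighted bipartite matching and combinatorial auctions in random order. Singla (2026) obtained a constant ratio for all matroids, and Abdi et al. (2026a,b) obtained optimal ratios. For linear matroids, Bérczi et al. (2026) obtained $1/e$ even with XOS valuations and group arrivals. Other work treats divisible items with known value distributions (Oliveira et al., 2026) and semidefinite objectives under a scalar budget (Eghbali et al., 2018).

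These results do not cover orthogonality. Desired subspaces can meet at arbitrary angles, so an earlier choice partly damages a later one, and the projections that describe the damage do not commute. We show that a constant ratio is still possible and that the optimal constant is smaller than $1/e$.

**Contributions.** All guarantees are in expectation under uniformly random order.

- **Method.** TiltLoRA rotates a frozen random basis toward the basis that a joint allocation of the concepts seen so far would choose. The resulting bases are exactly orthogonal (§3.2).
- **Theory.** For gains that are $p$-th powers of seminorms, $1\le p\le2$, we characterize the position-wise guarantees attainable in the limit of wide layers (Theorem 1). This gives the optimal ratio for every $T$. It tends to $\rho_\star$ for $p=2$ and to $1/2$ for $p=1$ (Theorem 2).
- **Computation and capacity.** For captured energy, the method runs in polynomial time. A variant that may assign fewer than $r$ directions has ratio at least $\rho_\star/2$, even when $T>m/r$ (Theorem 3).

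## 2 Problem Formulation

### 2.1 Continual Learning over Concepts

A network has $L$ adapted layers with input widths $m_1,\dots,m_L$, and $m=\min_\ell m_\ell$. A *basis* is a tuple $B=(B^{(\ell)})_{\ell\le L}$ in which each $B^{(\ell)}\in\mathbb R^{m_\ell\times r}$ has orthonormal columns. A *partial basis* may also have zero columns. Two such tuples are *orthogonal* if their column spaces are orthogonal in every layer.

Except in Theorem 3, we assume $Tr\le m$ and write
$$\eta=1-Tr/m .$$
Matrix formulas without a layer index apply to each layer separately.

### 2.2 The Gain of a Single Concept

**Definition 1.** A *gain of degree $p\in[1,2]$* is a function $g=\nu^p$, where $\nu$ is a seminorm on $\prod_\ell\mathbb R^{m_\ell\times r}$.

The first example is the *captured energy* of a concept with activation covariances $\Sigma^{(\ell)}\succeq0$:
$$g(B)=\sum_\ell \operatorname{Tr}\big(B^{(\ell)\top}\Sigma^{(\ell)}B^{(\ell)}\big). \tag{1}$$
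It equals the total activation energy minus the residual energies in the forgetting bound of Parsa et al. (2026, Theorem 2).

Other gains measure how well a concept can be fitted. Let $\nabla$ be the gradient of its loss with respect to a pretrained weight matrix, in any differentiable network, and consider the surrogate
$$\langle\nabla,AB^\top\rangle+\|A\|^2/(2\alpha).$$
Minimizing over $A$ gives a decrease of $\frac\alpha2\|\nabla B\|_F^2$ when $\|\cdot\|$ is the Frobenius norm. The decrease is $\frac\alpha2\|\nabla B\|_*^2$ when $\|\cdot\|$ is the spectral norm, where $\|\cdot\|_*$ denotes the nuclear norm. Under a hard budget $\|A\|_2\le\kappa$, the best first-order decrease is $\kappa\|\nabla B\|_*$, a gain of degree one.

Our impossibility results hold within each of the following families, which have a size parameter $n$.

- **(F1) Layers.** There are $n$ layers, the rank is arbitrary, and $\nu(B)=\sum_\ell\|(\Sigma^{(\ell)})^{1/2}B^{(\ell)}\|_F$.
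- **(F2) Spectral surrogate.** There is one layer, $r=n$, and $\nu(B)=\|\nabla B\|_*$.
- **(F3) Groups.** There is one layer, $r=n$, and $\nu(B)^2=\sum_{k\le n}(Be_k)^\top\Sigma_k(Be_k)$. This is the total captured energy of $n$ rank-one adapters whose concepts arrive together.

### 2.3 Joint and Sequential Allocation

An *instance* is a list of gains $g_1,\dots,g_T$ of a common degree $p$. Its joint optimum is
$$\mathrm{OPT}=\max\Big\{\sum_j g_j(B_j^\star):\ B_1^\star,\dots,B_T^\star\text{ are mutually orthogonal bases}\Big\}.$$

The concepts arrive in a uniformly random order $\pi$. At step $t$, a *sequential rule* sees $\pi(t)$ and $g_{\pi(t)}$. It then commits to a basis $B_t$ orthogonal to $B_1,\dots,B_{t-1}$. The rule knows $T$, may be randomized, and may remember everything it has seen.

A rule has *ratio* $\rho$ on a class if $\mathbb E\sum_t g_{\pi(t)}(B_t)\ge\rho\,\mathrm{OPT}$ for every instance in the class. More finely, it *promises the profile* $b\in[0,\infty)^T$ if every instance satisfies
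$$\mathbb E\,g_{\pi(t)}(B_t)\ \ge\ b_t^{\,p}\,\frac{\mathrm{OPT}}T\qquad(t=1,\dots,T).$$
Here $\mathrm{OPT}/T$ is what each position receives in expectation under the joint optimum.

### 2.4 Desiderata

We want exact orthogonality and a ratio that does not vanish with the number of concepts, their similarity or their scales. The two standard choices of basis fail this test, and some assumption on the order is unavoidable.

**Example 1 (Warm-up: greedy bases, frozen bases and adversarial order).** Take the gain (1) with $L=r=1$ and unit-trace covariances
$$\Sigma_j=w_je_1e_1^\top+(1-w_j)I/m .$$
Let one $w_j$ equal $1$ and the others equal $1/m$, so that $\mathrm{OPT}\ge1$. Frozen random bases have expected total gain $T/m$. The greedy rule, which takes a top eigenvector in the free complement, gives $e_1$ to the first arrival. Its expected total gain is at most $1/T+(T+1)/m$. Both ratios are $O(1/T)$ when $m\ge T^2$.

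In adversarial order, no rule beats $1/T$. For $\Lambda>1$, let $\Sigma_t=\Lambda^te_1e_1^\top$ for $t\le k$ and $\Sigma_t=0$ afterwards. In the run with $k=T$, some step $t$ has $\mathbb E(e_1^\top B_t)^2\le1/T$. On the instance with $k=t$, the ratio is at most $1/T+1/\Lambda$. Now let $\Lambda\to\infty$.

## 3 Proposed Method

### 3.1 The Planning Problem

Following Kesselheim et al. (2013), we solve the joint problem on the concepts seen so far. This solution is only a proposal, and no committed basis is changed.

A *plan* assigns to every set $S$ of concepts and every $j\in S$ a random partial basis $Z_{S,j}$ such that
$$M_S:=\sum_{j\in S}\mathbb E\,Z_{S,j}Z_{S,j}^\top\preceq I .$$
The laws may depend on the gains in $S$, but not on their order of arrival. Put $\mathrm{val}(S)=\sum_{j\in S}\mathbb E\,g_j(Z_{S,j})$.

The *exact plan* uses an optimal joint allocation for $S$, with ties broken by a fixed rule.

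For captured energy, the *semidefinite plan* solves in each layer
$$\max\sum_{j\in S}\operatorname{Tr}(\Sigma_jM_j)\quad\text{subject to}\quad M_j\succeq0,\quad\operatorname{Tr}M_j\le r,\quad\sum_{j\in S}M_j\preceq I. \tag{2}$$
This is the rank-$r$ form of a relaxation studied by Gilman et al. (2022). The eigenvalues of $M_j$ lie in $[0,1]$ and sum to at most $r$. Systematic sampling therefore selects at most $r$ eigenvectors, each with probability equal to its eigenvalue. They form a partial basis $Z_{S,j}$ with $\mathbb E Z_{S,j}Z_{S,j}^\top=M_j$.

Let $S_t=\{\pi(1),\dots,\pi(t)\}$. Restricting an optimal joint allocation to $S_t$ shows that both plans satisfy
$$\mathbb E\,\mathrm{val}(S_t)\ge\frac tT\,\mathrm{OPT}. \tag{3}$$

### 3.2 The Tilting Algorithm

**Definition 2.** A profile $b\in[0,\infty)^T$ is *admissible* if the recursion
$$a_0=1,\qquad t\,a_t=(t-1)\,a_{t-1}+\sqrt{a_{t-1}^2-b_t^2} \tag{4}$$
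satisfies $b_t\le a_{t-1}$ for every $t$.

Given an admissible profile, define $\varphi_t\in[0,\pi/2]$ by $\sin\varphi_t=b_t/a_{t-1}$, with $\varphi_t=0$ if $a_{t-1}=0$. Then
$$a_t=\lambda_ta_{t-1},\qquad\text{where}\quad \lambda_t=1-\frac{1-\cos\varphi_t}{t}.$$

**Initialization.** In each layer, draw a Haar-random matrix $[R_1,\dots,R_T]$ with $Tr$ orthonormal columns, divided into blocks of $r$ columns. Set
$$G_0=\frac{\eta}{1-Tr/m_\ell}\Big(I-\sum_tR_tR_t^\top\Big),$$
with $G_0=0$ if $\eta=0$. Then $\|G_0\|_2\le1$ and $\mathbb EG_0=\eta I$. The matrix $G_t$ takes the place of SeqLoRA's projector: it maps a desired direction to an available one.

**Step $t$.** Sample $Z_t$ from the law of $Z_{S_t,\pi(t)}$, using fresh randomness, and compute
$$K_t=I-(1-\cos\varphi_t)Z_tZ_t^\top,\qquad D_t=\lambda_tK_t\Big(I-\frac{1-\cos\varphi_t}{t}M_{S_t}\Big)^{-1}, \tag{5}$$
$$V_t=\sin\varphi_t\,G_{t-1}Z_t,\qquad C_t=(I-V_tV_t^\top)^{1/2},\qquad Y_t=C_t^{+}G_{t-1}D_t . \tag{6}$$
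Here $C_t^+$ is the pseudoinverse, and $D_t=0$ if $\lambda_t=0$. With a fresh uniform sign $\xi_t$, output $B_t$ and update $G_t$ by
$$B_t=V_t+\xi_tR_t(I-V_t^\top V_t)^{1/2},\qquad G_t=(C_t-\xi_tR_tV_t^\top)\,Y_t . \tag{7}$$

At $\varphi_t=0$, the output is the frozen random basis $\pm R_t$. Larger angles move it toward the proposal.

The matrix $K_t$ is the usual update for a weak quantum measurement, and (7) uses the dilation of Halmos (1950). The inverse in (5) makes the average damage the same in every direction. This is what removes the noncommutativity from the analysis.

### 3.3 Theoretical Results

The first result shows that the scalar recursion (4) describes exactly what sequential rules can promise in wide layers.

**Theorem 1 (Guarantees by position).** *Fix $T$, $p\in[1,2]$ and $b\in[0,\infty)^T$, and let the order be uniformly random.*

1. ***Attainability.*** *Suppose that $b$ is admissible. For all $L$, $r$ and $m\ge Tr$, TiltLoRA with the exact plan outputs mutually orthogonal bases and promises $\eta b$ on all gains of degree $p$.*
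2. ***Impossibility.*** *Suppose that $b$ is not admissible. Then there is an $n$ such that no sequential rule promises $b$ on any of the families (F1)–(F3) of size $n$, whatever the widths.*

*Proof.* See Appendix B. ∎

We next optimize over profiles. Define
$$\rho_{T,p}=\max\Big\{\frac1T\sum_tb_t^{\,p}:\ b\text{ is admissible}\Big\}.$$

**Theorem 2 (The price of sequential allocation).** *Fix $T$ and $p\in[1,2]$, and let the order be uniformly random.*

1. *For $m\ge Tr$, TiltLoRA with the exact plan and a maximizing profile has ratio $\eta^p\rho_{T,p}$ on gains of degree $p$. For every $\rho>\rho_{T,p}$, there is an $n$ such that no rule has ratio $\rho$ on any of (F1)–(F3) of size $n$, whatever the widths.*
2. *With $\rho_\star=e^{-2\pi/(3\sqrt3)}$,*
$$\rho_\star\le\rho_{T,2}<\rho_\star+\frac2T,\qquad\qquad \frac12\le\rho_{T,1}\le\frac12+\frac1{2T}.$$
3. *The largest admissible constant profile $(\beta,\dots,\beta)$ has $\beta^2=(1+o(1))/\ln T$ as $T\to\infty$.*

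*Proof.* See Appendix C. ∎

For $p=2$, an optimal rule gives frozen random bases to the first $\lfloor\rho_\star T\rfloor$ concepts and tilts afterwards. In the worst-case optimum, it is therefore the early concepts that pay. By part 3, making the same promise to every position costs a logarithmic factor.

Family (F3) also separates orthogonality from linear independence. With group arrivals, linear independence permits the ratio $1/e$ (Bérczi et al., 2026), whereas orthogonality permits only $\rho_\star+o(1)$.

Our last result removes the capacity condition for captured energy. In it, both the rule and the joint optimum may use partial bases.

**Theorem 3 (Every width, in polynomial time).** *Consider the captured energy (1) in uniformly random order. For all $T$, $r$, $L$ and all widths, there is a sequential rule that outputs mutually orthogonal partial bases and has ratio $\rho_{T,2}/2>0.149$. If $Tr\le m$, TiltLoRA with the semidefinite plan outputs full bases and has ratio $\eta^2\rho_{T,2}$.*

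*Both rules use one program (2) and a constant number of matrix operations per step and layer. They therefore run in polynomial time, up to numerical accuracy.*

*Proof.* See Appendix D. ∎

The proof rounds online. For related offline rounding results, see Cory-Wright and Pauphilet (2025) and Kotowski and Oszmaniec (2025).

## 4 Limitations and Discussion

*Scope of optimality.* We do not determine the optimal ratio for the gain (1) with one concept per step. For wide layers and large $T$, it lies between $\rho_\star$ and $1/e$. The upper bound holds because the covariances $w_je_1e_1^\top$ encode the classical value-maximization secretary problem (see Correa et al., 2019). We do not claim that the factors $\eta^p$ and $1/2$ are optimal at finite width.

*Memory and compute.* TiltLoRA stores each past gain, for example a covariance or a gradient per layer. This is more than SeqLoRA stores, although no raw examples are needed. For general seminorms, the exact plan may be expensive. The impossibility results allow unlimited memory and computation, so they isolate the cost of irrevocable choices.

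*Objective.* Our guarantees concern expected gain. They are not multiplicative bounds on residual energy or on end-to-end forgetting, and we report no experiments.

## 5 Conclusion

For seminorm gains, random order and wide layers, the limits of sequential orthogonal adaptation are governed by one scalar recursion. For quadratic gains and long streams, the optimal fraction of the joint optimum is $e^{-2\pi/(3\sqrt3)}$. Frozen random bases and greedy covariance-optimal bases can each lose a factor of order $T$. A scheduled rotation from frozen bases toward jointly planned ones attains the optimum.

## A Mathematical Preliminaries

### A.1 Notation

We write $\operatorname{col}(X)$ for the column space of $X$, and call $X$ a *contraction* if $\|X\|_2\le1$. For a sequence $c$, put $\bar c_0=1$ and $\bar c_t=(c_1+\dots+c_t)/t$.

For $\gamma\in[0,1]$, let $\mathcal P_\gamma$ be the set of $b\in[0,\infty)^T$ for which some $c\in[0,\infty)^T$ satisfies
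$$\sqrt{b_t^2+c_t^2}\le\bar c_{t-1}+\gamma\qquad(t=1,\dots,T). \tag{8}$$
This set is closed under decreasing the coordinates of $b$.

### A.2 Auxiliary Lemmas

**Lemma 4 (Douglas, 1966).** *If $C\succeq0$ and $QQ^\top\preceq C^2$, then $Y=C^+Q$ is a contraction and $CY=Q$.*

*Proof.* The hypothesis gives $\ker C\subseteq\ker Q^\top$. Hence $\operatorname{col}(Q)\subseteq\operatorname{col}(C)$ and $CC^+Q=Q$. Also, $YY^\top\preceq C^+C^2C^+\preceq I$. ∎

**Lemma 5.** *The set $\mathcal P_0$ is the set of admissible profiles. If $\gamma_k\to0$ and $b^{(k)}\in\mathcal P_{\gamma_k}$, then a subsequence of $b^{(k)}$ converges to an admissible profile.*

*Proof.* If $b$ is admissible, take $c_t=(a_{t-1}^2-b_t^2)^{1/2}$. Then $\bar c_t=a_t$, so (8) holds with $\gamma=0$.

Conversely, suppose that (8) holds with $\gamma=0$. If $\bar c_{t-1}\le a_{t-1}$, then $b_t\le a_{t-1}$ and
$$t\bar c_t=(t-1)\bar c_{t-1}+c_t\le(t-1)a_{t-1}+\sqrt{a_{t-1}^2-b_t^2}=ta_t .$$
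Admissibility follows by induction.

Finally, (8) implies $b_t,c_t\le1+t\gamma$ by induction. We may therefore pass to a convergent subsequence of the pairs $(b^{(k)},c^{(k)})$ and take limits in (8). ∎

In particular, the admissible profiles form a compact set, so the maximum defining $\rho_{T,p}$ exists.

## B Proof of Theorem 1

Subsection B.1 shows that the outputs are orthogonal and that their conditional means are multiples of the proposals. Subsection B.2 constructs random instances on which every rule obeys (8). The theorem is an analogue, for orthogonal bases, of the position-wise description of classical secretary algorithms by Buchbinder et al. (2014).

### B.1 Attainability

**Lemma 6 (One step).** *We have $\mathbb E[D_t\mid S_t]=\lambda_tI$. If $G_{t-1}$ is a contraction, then $V_t$ and $Y_t$ are contractions with columns in $\operatorname{col}(G_{t-1})$, and $C_tY_t=G_{t-1}D_t$.*

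*Proof.* Given $S_t$, the concept $\pi(t)$ is uniform on $S_t$. Therefore
$$\mathbb E[K_t\mid S_t]=I-\frac{1-\cos\varphi_t}{t}M_{S_t}\succeq\lambda_tI .$$
This proves the first claim. It also shows that $D_t$ is $K_t$ times a contraction. Since $Z_tZ_t^\top$ is a projector,
$$D_tD_t^\top\preceq K_t^2=I-\sin^2\!\varphi_t\,Z_tZ_t^\top .$$

The matrix $V_t$ is a product of contractions, so $C_t$ is well defined. Moreover,
$$G_{t-1}D_tD_t^\top G_{t-1}^\top\preceq G_{t-1}G_{t-1}^\top-V_tV_t^\top\preceq C_t^2 .$$
Lemma 4 shows that $Y_t$ is a contraction and that $C_tY_t=G_{t-1}D_t$.

The symmetric matrix $C_t$ acts as the identity on $\operatorname{col}(G_{t-1})^\perp$. Thus $C_t^+$ preserves $\operatorname{col}(G_{t-1})$, which proves the claim about columns. ∎

**Lemma 7 (Exact orthogonality).** *After step $t$, the matrix $G_t$ is a contraction and $B_1,\dots,B_t$ have orthonormal columns. The column spaces of $B_1,\dots,B_t,G_t,R_{t+1},\dots,R_T$ are mutually orthogonal.*

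*Proof.* The statement holds for $t=0$. Assume it for $t-1$, drop the index $t$ from $V,C,Y,R$, and put $X=(I-V^\top V)^{1/2}$.

By Lemma 6, $R^\top V=0$ and $R^\top CY=0$. The singular value decomposition of $V$ gives $V^\top C=XV^\top$. Consequently,
$$B_t^\top B_t=V^\top V+X^2=I,\qquad B_t^\top G_t=(V^\top C-XV^\top)Y=0,$$
$$G_t^\top G_t=Y^\top(C^2+VV^\top)Y=Y^\top Y\preceq I .$$
The columns of $B_t$ and $G_t$ lie in $\operatorname{col}(G_{t-1})\oplus\operatorname{col}(R_t)$. By induction, this space is orthogonal to the earlier bases and to $R_{t+1},\dots,R_T$. ∎

**Lemma 8 (Mean of the output).** *Let $\mathcal H_t=(S_t,\pi(t),Z_t)$. In every layer,*
$$\mathbb E[B_t\mid\mathcal H_t]=\mathbb E[V_t\mid\mathcal H_t]=\eta\,b_tZ_t .$$

*Proof.* The order and the proposals are independent of the matrices $R_s$ and the signs. Averaging (7) over $\xi_t$ alone turns $B_t$ into $V_t$, and turns $G_t$ into $C_tY_t=G_{t-1}D_t$. Since $\mathbb EG_0=\eta I$, it follows that
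$$\mathbb E[G_{t-1}\mid\pi,Z_1,\dots,Z_T]=\eta\,D_1\cdots D_{t-1}. \tag{9}$$

We show by induction that $\mathbb E[D_1\cdots D_t\mid S_t]=a_tI$. This is trivial for $t=0$. Given $\mathcal H_t$, the first $t-1$ arrivals and their proposals have the same law as they have given $S_{t-1}$ alone. The induction hypothesis therefore gives
$$\mathbb E[D_1\cdots D_{t-1}\mid\mathcal H_t]=a_{t-1}I . \tag{10}$$
The matrix $D_t$ is determined by $\mathcal H_t$, so Lemma 6 yields
$$\mathbb E[D_1\cdots D_t\mid S_t]=a_{t-1}\mathbb E[D_t\mid S_t]=a_tI .$$

By (9) and (10), $\mathbb E[V_t\mid\mathcal H_t]=\eta\,a_{t-1}\sin\varphi_t\,Z_t=\eta b_tZ_t$. ∎

A gain is convex and homogeneous of degree $p$, and the scalar $\eta b_t$ is the same in all layers. Jensen's inequality and (3) give
$$\mathbb E\,g_{\pi(t)}(B_t)\ge(\eta b_t)^p\,\mathbb E\,g_{\pi(t)}(Z_t)=(\eta b_t)^p\,\frac{\mathbb E\,\mathrm{val}(S_t)}t\ge(\eta b_t)^p\,\frac{\mathrm{OPT}}T . \tag{11}$$
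This proves part 1. The same bound holds with $V_t$ in place of $B_t$.

### B.2 Impossibility

We first embed one scalar allocation problem in all three families.

**Lemma 9 (Embedding).** *Let $n$ be a power of two. In each of (F1)–(F3), one can associate a seminorm $\nu_w$ with every $w\in[0,\infty)^n$, and numbers $x_1(B),\dots,x_n(B)\ge0$ with every basis, so that the following hold.*

*(a) Mutually orthogonal bases satisfy $\sum_tx_i(B_t)\le1$ for every $i$.*

*(b) Every basis satisfies $\nu_w(B)\le\frac1n\sum_iw_i\sqrt{x_i(B)}$.*

*(c) For every partition $I_1,\dots,I_T$ of $\{1,\dots,n\}$, there are mutually orthogonal bases with $\nu_w(B_t)=\frac1n\sum_{i\in I_t}w_i$ for all $w$ and $t$.*

*Proof.* In (F1), take $\Sigma^{(i)}=(w_i/n)^2e_1e_1^\top$ and $x_i(B)=\|e_1^\top B^{(i)}\|^2$. Bessel's inequality gives (a), and (b) is an equality. For (c), distribute coordinate vectors among the bases so that, in layer $i\in I_t$, the vector $e_1$ goes to $B_t$.

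In (F2) and (F3), take $x_i(B)=\|e_i^\top B\|^2$. Then (a) again follows from Bessel's inequality.

In (F2), take $\nabla=\frac1n\sum_{i\le n}w_ie_ie_i^\top$. The triangle inequality for the nuclear norm gives (b). For (c), let column $i$ of $B_t$ be $e_i$ when $i\in I_t$. Fill the remaining $Tn-n$ columns with distinct coordinate vectors of index greater than $n$. This is possible because $m\ge Tn$.

In (F3), let $H$ be an $n\times n$ Hadamard matrix. Take $\Sigma_k=v_kv_k^\top$, where $v_k=\frac1n\sum_{i\le n}H_{ik}w_ie_i$. Then
$$\nu_w(B)=\Big\|\frac1n\sum_{i\le n}w_i\,(H_{ik}B_{ik})_{k\le n}\Big\|,$$
and the triangle inequality gives (b). For (c), multiply the bases used in (F2) on the right by $H/\sqrt n$. Each coordinate of the displayed vector then equals $n^{-3/2}\sum_{i\in I_t}w_i$. ∎

Next we need weights whose maximum carries almost all of their sum, while the predicted next weight is almost the average of the past ones. Exchangeable priors are a classical source of hard secretary instances (see Gnedin, 1994). We use a conjugate prior, because its posterior mean is linear (Diaconis and Ylvisaker, 1979).

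**Lemma 10 (The prior).** *Let $\varepsilon,\delta>0$. Draw $\theta$ from the Gamma law with shape $1+\varepsilon\delta$ and rate $\delta$. Given $\theta$, draw $w_1,\dots,w_T$ independently from the Gamma law with shape $\varepsilon$ and rate $\theta$. Then $\mathbb Ew_t=1$, and*
$$\mathbb E[w_t\mid w_1,\dots,w_{t-1}]=\frac{\delta+\sum_{s<t}w_s}{\delta+t-1},\qquad \mathbb E\big[w_t\mathbf 1\{w_t=\max_sw_s\}\big]\ge\frac{1+\varepsilon}{1+T\varepsilon}.$$

*Proof.* After $t-1$ observations, the posterior of $\theta$ is Gamma with shape $1+\varepsilon(\delta+t-1)$ and rate $\delta+\sum_{s<t}w_s$. The posterior mean of $\varepsilon/\theta$ is the stated expression. The case $t=1$ and exchangeability give $\mathbb Ew_t=1$.

The vector $d=w/\sum_sw_s$ has the Dirichlet$(\varepsilon,\dots,\varepsilon)$ law and is independent of $\sum_sw_s$. Hence
$$\mathbb E\max_sw_s=T\,\mathbb E\max_sd_s\ge T\,\mathbb E\sum_sd_s^2=T\,\frac{1+\varepsilon}{1+T\varepsilon}.$$
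Ties have probability zero, so exchangeability gives the last claim. ∎

**Lemma 11 (Every rule obeys the recursion).** *For $\gamma\in(0,1)$, there is an $n=n(T,p,\gamma)$ with the following property. Each of (F1)–(F3) of size $n$, at any widths, carries a distribution on instances for which $\mathrm{OPT}\ge(1-\gamma)^pT$ almost surely and every sequential rule satisfies*
$$\Big(\big(\mathbb E\,g_{\pi(t)}(B_t)\big)^{1/p}\Big)_{t\le T}\in\mathcal P_\gamma .$$

*Proof.* **The distribution.** Put $\varepsilon=\gamma/T$ and $\delta=\gamma/2$. For each $i\le n$, independently draw $(w_{t,i})_{t\le T}$ as in Lemma 10. Give concept $t$ the gain $\nu_{w_t}^p$, where $w_t=(w_{t,i})_{i\le n}$.

By exchangeability, the weights listed in order of arrival have the same law and are independent of $\pi$. We may therefore index the weights by arrival time and regard $\pi$ as part of the rule's random seed.

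Let $I_t$ be the set of $i$ for which $w_{t,i}=\max_sw_{s,i}$. Let $\Omega$ be the event that, for every $t$,
$$\frac1n\sum_iw_{t,i}\le2\qquad\text{and}\qquad\frac1n\sum_{i\in I_t}w_{t,i}\ge1-\gamma .$$
This event does not depend on the order. Since $(1+\varepsilon)/(1+T\varepsilon)>1-\gamma$, the law of large numbers gives $\mathbb P(\Omega)\to1$ as $n\to\infty$.

Our distribution is the law conditioned on $\Omega$. The bound on $\mathrm{OPT}$ follows from Lemma 9(c). Until the last step of the proof, we work under the unconditioned law.

**A pathwise inequality.** Put $x_{t,i}=x_i(B_t)$ and $f_{t,i}=1-\sum_{s\le t}x_{s,i}\in[0,1]$. Define
$$\hat b_t=\frac1n\sum_iw_{t,i}\sqrt{x_{t,i}},\qquad \hat c_t=\frac1n\sum_iw_{t,i}\sqrt{f_{t,i}},\qquad \hat a_t=\frac1n\sum_iw_{t,i}\sqrt{f_{t-1,i}} .$$
By Lemma 9(b), the gain at step $t$ is at most $\hat b_t^{\,p}$. Since $x_{t,i}+f_{t,i}=f_{t-1,i}$, the triangle inequality in $\mathbb R^2$ gives
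$$\sqrt{\hat b_t^2+\hat c_t^2}\le\hat a_t . \tag{12}$$

Let
$$\mu_{t,i}=\frac{\delta+\sum_{s<t}w_{s,i}}{\delta+t-1},\qquad \zeta_t=\frac1n\sum_i(w_{t,i}-\mu_{t,i})\sqrt{f_{t-1,i}} .$$
Also put $q_0=1$ and $q_t=(\hat c_1+\dots+\hat c_t)/t$. For $s<t$ we have $f_{t-1,i}\le f_{s,i}\le1$. Therefore
$$\hat a_t\le\frac{\delta+\sum_{s<t}\hat c_s}{\delta+t-1}+\zeta_t\le q_{t-1}+\delta+|\zeta_t| . \tag{13}$$

**The error is small for every rule.** Condition on the seed and on the first $t-1$ weight vectors. The numbers $f_{t-1,i}$ are then fixed, and the $w_{t,i}$ are independent with means $\mu_{t,i}$.

For $\Lambda>0$, split $w_{t,i}=\min(w_{t,i},\Lambda)+(w_{t,i}-\Lambda)_+$ and center each part conditionally. The bounded parts contribute a term of conditional variance at most $\Lambda^2/n$ to $\zeta_t$. Thus
$$\mathbb E|\zeta_t|\le\frac{\Lambda}{\sqrt n}+2\,\mathbb E(w_{1,1}-\Lambda)_+ .$$
With $\Lambda=n^{1/4}$, this tends to zero uniformly over rules and widths.

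**Averaging.** Let $\|\cdot\|_p$ denote the $L^p$ norm under $\mathbb P(\cdot\mid\Omega)$. We have
$$\|\min(|\zeta_t|,2)\|_p^p\le2\,\mathbb E|\zeta_t|/\mathbb P(\Omega).$$
Choose a power of two $n$ so large that $\|\min(|\zeta_t|,2)\|_p\le\gamma/2$ for every $t$ and every rule.

On $\Omega$ we have $\hat a_t\le2$, so (12) and (13) imply
$$\sqrt{\hat b_t^2+\hat c_t^2}\le q_{t-1}+\frac\gamma2+\min(|\zeta_t|,2).$$

Put $b_t=\|\hat b_t\|_p$ and $c_t=\|\hat c_t\|_p$. Because $p\le2$, the $\ell^{2/p}$ norm on $\mathbb R^2$ is convex. Applying Jensen's inequality to $(\hat b_t^{\,p},\hat c_t^{\,p})$, and then the triangle inequality in $L^p$, gives
$$\sqrt{b_t^2+c_t^2}\le\Big\|\sqrt{\hat b_t^2+\hat c_t^2}\Big\|_p\le\bar c_{t-1}+\gamma .$$
Thus $b\in\mathcal P_\gamma$. The expected gain at step $t$ is at most $b_t^p$, and $\mathcal P_\gamma$ is closed under decreasing coordinates. ∎

Now let $b$ be a profile that is not admissible. By Lemma 5, there is a $\gamma\in(0,1)$ with $(1-\gamma)b\notin\mathcal P_\gamma$. Take $n$ from Lemma 11.

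If a rule promised $b$, averaging its promise over the distribution of Lemma 11 would give $\mathbb E g_{\pi(t)}(B_t)\ge(1-\gamma)^pb_t^p$ for every $t$. This would imply $(1-\gamma)b\in\mathcal P_\gamma$, a contradiction. Part 2 follows. ∎

## C Proof of Theorem 2

### C.1 The Optimal Ratio

Summing (11) for a maximizing profile gives the ratio $\eta^p\rho_{T,p}$.

Conversely, suppose that a rule has ratio $\rho$ on one of the families of size $n(T,p,\gamma)$. Lemma 11 gives
$$\rho\,(1-\gamma)^p\le\sup_{b\in\mathcal P_\gamma}\frac1T\sum_tb_t^{\,p}.$$
By Lemma 5, the right side tends to $\rho_{T,p}$ as $\gamma\to0$. If $\rho>\rho_{T,p}$, the inequality therefore fails for small $\gamma$. This proves part 1.

### C.2 Evaluation of the Constants

Let $u_t$ be the largest value of $\sum_{s>t}b_s^p$ when (4) is started from $a_t=1$. The recursion is homogeneous, so $T\rho_{T,p}=u_0$, where
$$u_T=0,\qquad u_{t-1}=\Phi_t(u_t),\qquad \Phi_t(u)=\max_{0\le\varphi\le\pi/2}\Big\{\sin^p\varphi+\Big(1-\frac{1-\cos\varphi}t\Big)^pu\Big\}.$$
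The maximizing angles form an optimal schedule.

Each $\Phi_t$ is nondecreasing and $1$-Lipschitz. Suppose that a function $U$ satisfies $U(T)=0$ and $0\le\Phi_t(U(t))-U(t-1)\le d_t$ for all $t$. Backward induction then gives
$$0\le u_t-U(t)\le\sum_{s>t}d_s . \tag{14}$$

**The case $p=1$.** Here $\Phi_t(u)=(1-1/t)u+\sqrt{1+u^2/t^2}$ for $u\ge0$. Take $U(t)=(T^2-t^2)/(2T)$. Direct substitution gives
$$\Phi_t(U(t))=U(t)+\frac tT=U(t-1)+\frac1{2T}.$$
By (14), $T/2\le u_0\le(T+1)/2$.

**The case $p=2$.** Write $x=1-\cos\varphi$ and $y=u/t\ge0$. Then
$$\Phi_t(u)=u+\max_{0\le x\le1}\big\{2x(1-y)-x^2(1-y/t)\big\}.$$
The expression in braces equals $x[(2-x)-y(2-x/t)]$. If $y\ge1$, its maximum is zero and is attained at $x=0$.

If $y<1$, the maximum is attained at $x=(1-y)/(1-y/t)$ and equals $(1-y)^2/(1-y/t)$. This exceeds $(1-y)^2$ by at most $y(1-y)/t$. In both cases,
$$0\le\Phi_t(u)-u-(1-u/t)_+^2\le\frac{\mathbf 1\{u<t\}}{4t}. \tag{15}$$

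Observe that
$$\int_0^1\frac{dz}{1-z+z^2}=\frac{2\pi}{3\sqrt3}=\ln\frac1{\rho_\star}.$$
We can therefore define a decreasing function $y:[\rho_\star T,T]\to[0,1]$ by
$$\int_0^{y(s)}\frac{dz}{1-z+z^2}=\ln\frac Ts .$$
Put $U(s)=s\,y(s)$ on this interval and $U(s)=\rho_\star T$ on $[0,\rho_\star T]$. Then $U(T)=0$.

Since $sy'=-(1-y+y^2)$, we have $U'=-h$, where $h(s)=(1-U(s)/s)_+^2$ and $h(0)=0$. The function $h$ is nondecreasing and $h(T)=1$. Hence
$$h(t-1)\le U(t-1)-U(t)\le h(t).$$
Together with (15), this shows that (14) applies with
$$d_t=h(t)-h(t-1)+\frac{\mathbf 1\{t>\rho_\star T\}}{4t}.$$
These errors sum to at most $1+1/(4\rho_\star)<2$. Thus $\rho_\star T\le u_0<\rho_\star T+2$, which proves part 2.

For $t\le\rho_\star T$, (14) also gives $u_t\ge t$. The angle $\varphi_t=0$ is therefore optimal at these positions, as stated in §3.3.

### C.3 Constant Profiles

Let $b_t=\beta>0$ for all $t$, and put $c_t=(a_{t-1}^2-\beta^2)^{1/2}$. Whenever step $t$ of (4) is defined, $c_t\le a_t\le a_{t-1}$ and
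$$a_{t-1}^2-a_t^2=\frac{\beta^2}t\cdot\frac{a_{t-1}+a_t}{a_{t-1}+c_t}. \tag{16}$$
The last fraction is at least one. Admissibility therefore requires $\beta^2H_T\le1$, where $H_T=\sum_{t\le T}1/t$.

Conversely, fix $\gamma\in(0,1)$, take $\beta^2=(1-\gamma)/H_T$, and let $T$ be large. As long as $a_{t-1}^2\ge\gamma/2$, the last fraction in (16) is at most
$$\frac{a_{t-1}}{c_t}\le\Big(1-\frac{2\beta^2}\gamma\Big)^{-1/2}\le\frac{1-\gamma/2}{1-\gamma}.$$
Summing (16) and using induction gives $a_t^2\ge\gamma/2\ge\beta^2$ for every $t$. The profile is thus admissible. Since $H_T\sim\ln T$, part 3 follows. ∎

## D Proof of Theorem 3

Use the semidefinite plan and the optimal angles for $p=2$, which Appendix C.2 gives explicitly. Program (2) also relaxes the joint problem with partial bases, so (3) holds at every width. When $Tr\le m$, the claim about TiltLoRA follows directly from (11).

For arbitrary widths, start from $G_0=I$, keep (5) and (6), and replace (7) by the following rounding. Write
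$$V_tV_t^\top=\sum_k\sigma_k^2z_kz_k^\top ,$$
with at most $r$ orthonormal vectors $z_k$ and $0<\sigma_k\le1$. Include $z_k$ as a column of $B_t$ with probability $1-\sqrt{1-\sigma_k^2}$, using fresh randomness. Fill the other columns with zeros, and set
$$G_t=(I-B_tB_t^\top)Y_t .$$

By Lemma 6 and induction, $G_t$ is a contraction. The spaces $\operatorname{col}(B_t)$ and $\operatorname{col}(G_t)$ are orthogonal subspaces of $\operatorname{col}(G_{t-1})$. Hence the output partial bases are mutually orthogonal.

Let $\mathbb E_t$ denote the average over the rounding at step $t$ alone. Since $1-\sqrt{1-x}\ge x/2$ on $[0,1]$,
$$\mathbb E_t\,B_tB_t^\top=I-C_t\succeq\tfrac12V_tV_t^\top,\qquad \mathbb E_t\,G_t=C_tY_t=G_{t-1}D_t . \tag{17}$$

The second identity gives (9) with $\eta$ replaced by $1$. The proof of Lemma 8 then yields $\mathbb E[V_t\mid\mathcal H_t]=b_tZ_t$.

Captured energy is a linear, monotone function of the matrices $B^{(\ell)}B^{(\ell)\top}$. The first part of (17), Jensen's inequality and (3) therefore give
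$$\mathbb E\,g_{\pi(t)}(B_t)\ge\tfrac12\,\mathbb E\,g_{\pi(t)}(V_t)\ge\tfrac12\,b_t^2\,\mathbb E\,g_{\pi(t)}(Z_t)\ge\tfrac12\,b_t^2\,\frac{\mathrm{OPT}}T .$$
Summing over $t$ gives the ratio $\rho_{T,2}/2\ge\rho_\star/2>0.149$.

Apart from solving (2) and sampling, each step uses a constant number of matrix products, inverses and eigendecompositions per layer. ∎
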